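\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\makeatletter
\def\@IEEEsectpunct{\ \,}%
\renewcommand{\paragraph}{\@startsection{paragraph}{4}{\z@}%
  {1.5ex plus 0.5ex minus .2ex}{-1em}{\normalfont\normalsize\bfseries}}
\makeatother
\theoremstyle{plain}\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\Var}{\mathrm{Var}}\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\mos}{m^\star_{\mathrm{os}}}
\newcommand{\mts}{m^\star_{\mathrm{ts}}}

\begin{document}

\title{Certifying Routing Gain:\\
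A Short Proof of the Sharp Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A router among LLM advisors is worth deploying only if it beats the best
single advisor, and evaluation data must establish that it does. Sun and Yang
determined how much data this takes. At activity $\pi$, small gap $G$ and
level $\delta$, the minimax sample size is asymptotically
$2\pi\log(1/\delta)/G^2$, and four times larger if both errors must be at most
$\delta$. A Bernstein bracket attains both constants, and its leading
coefficient cannot be reduced. We give a short, self-contained proof of these
results, including their general fixed-gap form. All their lower bounds follow
from one change-of-measure inequality, proved by Jensen and Cauchy--Schwarz.
The argument needs neither Cram\'er's theorem nor the central limit theorem,
and it obtains the class constants without computing an error exponent. It
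also proves more: explicit upper and lower bounds at every $(\pi,G,\delta)$,
whose ratio tends to one as $\delta$ and $G/\pi$ tend to zero at arbitrary
relative rates.
\end{abstract}
}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

\IEEEPARstart{O}{n} each evaluation example, a router either repairs an error
of the primary advisor, introduces an error, or changes nothing. Its record is
therefore a sample of increments in $\{-1,0,1\}$, and its gain is their
population mean. \emph{How many increments are needed to certify that the gain
is positive?} The main theorem of RouteGuard~\cite{routeguard} answers this
with exact constants. It has three parts. A Bernstein bracket for the gain is
valid and has the best leading coefficient. When the increments are nonzero
with known probability $\pi$, that bracket attains the minimax constants $2\pi$
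(one-sided) and $8\pi$ (two-sided). At a fixed gap, the sample sizes are
governed by the Kullback--Leibler divergence and the Chernoff information of a
least-favourable pair.

\paragraph{Thesis: one inequality supplies every converse.}
Suppose a test on $m$ samples certifies with probability at most $\delta$ under
one law and at least $\tfrac12$ under another. Lemma~\ref{lem:com} shows that
\[
  \sqrt{2\log(1/\delta)}\ \le\ d\sqrt m+\sqrt2 ,
\]
where $d$ is a chi-square-type distance between the laws. A mean shift of $G$
costs $d\approx G/\sqrt\pi$, which gives $2\pi$. A test with two small errors
must separate the midpoint law from one of the endpoints. This halves the shift
and gives $8\pi$. A shift of order $m^{-1/2}$ gives the sharpness of the
bracket. The same lemma, stopped one step earlier, gives both fixed-gap
exponents.

\paragraph{Proof status.}
All three parts are proved at full strength in \S\ref{sec:theory}. No lemma of
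\cite{routeguard} is assumed, and Bernstein's inequality is derived where it is
needed. The tools are elementary calculus and the inequalities of Markov,
Chebyshev, Jensen and Cauchy--Schwarz. The individual devices are classical and
are credited in \S\ref{sec:related}. Our contribution is the shorter route
through them.

\subsection*{Contributions}
\begin{enumerate}
  \item \textbf{One converse in place of three.}
        The original proof uses Cram\'er's theorem for the two-sided bound, a
        truncation argument for the one-sided bound, and Gaussian tail
        asymptotics for the bracket. Lemma~\ref{lem:com} replaces all three
        (Table~\ref{tab:compare}).
  \item \textbf{Class constants without exponents.}
        We read $2\pi$ and $8\pi$ directly from that lemma. The expansion of
        the Chernoff information and the control of its minimizer drop out of
        the proof.
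  \item \textbf{A finite-sample statement.}
        Theorem~\ref{thm:class} replaces the iterated limit, first
        $\delta\to0$ and then $G\to0$, by explicit inequalities. The constants
        hold in the joint limit, uniformly in $\pi$.
\end{enumerate}

\section{Related Work}
\label{sec:related}

The statement comes from the routing literature, and the methods come from
binary hypothesis testing.

\subsection{Certification of routing gain}
The problem, the extremal pair, the capped certificate and the constants are
due to Sun and Yang~\cite{routeguard}. They establish the fixed-gap exponents
first and expand them to find the constants. In our proof neither part depends
on the other. Shihab et al.~\cite{shihab} construct confidence intervals for
routing gain that survive selection of the baseline and the router. We keep
both fixed and study the optimal sample size.

\subsection{Error exponents and change of measure}
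For two simple hypotheses, the fixed-gap exponents are Stein's lemma and
Chernoff's theorem~\cite{chernoff,cover}, and Strassen~\cite{strassen} found
the exact second-order term of the former. The closest ancestor of our argument
is the converse of Shannon, Gallager and Berlekamp~\cite{sgb}, recast through
divergences by Blahut~\cite{blahut}. They evaluate a test under an intermediate
law and control the log-likelihood ratio by its variance. We take that idea
from them. It also appears in best-arm identification~\cite{kcg}. Applying
Jensen's inequality after conditioning on the event of interest is standard in
large deviations~\cite{ds}, and related conditioning arguments give strong
converses~\cite{tw}. The linear perturbation in Theorem~\ref{thm:bracket} is
the usual submodel of semiparametric theory~\cite[Ch.~25]{vdv}.

\subsection{Finite-sample testing bounds}
Pensia, Jog and Loh~\cite{pjl} determine the sample complexity of simple binary
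testing up to universal factors, whereas the factor is our subject. Bruno,
Vandenbroucque and Esposito~\cite{bruno} obtain first-order sharp one-sided
bounds from R\'enyi divergences. Vera-Sig\"uenza and Esposito~\cite{vera} treat
composite classes, with a short converse by H\"older's inequality. These bounds
involve an optimization over the R\'enyi order. Combining them with~\cite{sgb}
would shorten the fixed-gap part of~\cite{routeguard}, but would leave the
small-gap expansions and the sharpness of the bracket as separate tasks.
Inequality~\eqref{eq:local} has no parameter to optimize and settles both.

\section{A Short Proof of the Certification Theorem}
\label{sec:theory}

We prove the central inequality and then apply it to the bracket, the class
constants and the fixed-gap exponents.

\subsection{Formal setup and the central inequality}

Throughout, $\delta,b\in(0,1)$ and $L:=\log(1/\delta)$. Under $\Prob_\mu$ and
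$\E_\mu$, the observations $Z_1,\dots,Z_m$ are i.i.d.\ with law $\mu$. For real
observations, $\widehat G_m$ is their average.

\begin{definition}[Tests and minimax sample sizes]
A \emph{test} is a measurable function $\psi$ of the sample with values in
$[0,1]$. Given disjoint classes of laws $H_0,H_1$, it has \emph{level} $\delta$
if $\E_\mu\psi\le\delta$ on $H_0$, and \emph{power} $b$ if $\E_\mu\psi\ge b$ on
$H_1$. Let $m^\star(\delta,b)$ be the least $m\ge1$ admitting such a test, or
$\infty$ if there is none. The one-sided and two-sided sample sizes are
\[
  \mos:=m^\star(\delta,b),\qquad \mts:=m^\star(\delta,1-\delta).
\]
The power $b$ stays fixed in all limits.
\end{definition}

\begin{lemma}[Change of measure]\label{lem:com}
Let $r=d\nu/d\mu$ be bounded away from $0$ and $\infty$, and set
\begin{gather*}
  D:=\E_\nu\log r=\KL(\nu\|\mu),\qquad V:=\Var_\nu(\log r),\\
  d^2:=\E_\mu\frac{(r-1)^2}{\min(r,1)} .
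\end{gather*}
If a test on $m$ samples has $\E_\mu\psi\le\delta$ and $\E_\nu\psi\ge b$, then
\begin{equation}\label{eq:exact}
  L\ \le\ mD+\sqrt{mV/b}+\log(1/b),
\end{equation}
and consequently
\begin{equation}\label{eq:local}
  \boxed{\ \sqrt{2L}\ \le\ d\sqrt m+1/\sqrt b\,.\ }
\end{equation}
\end{lemma}

\begin{proof}
Put $p:=\E_\nu\psi$ and $Y:=\sum_i\log r(Z_i)-mD$, so that $\E_\nu Y^2=mV$.
Cauchy--Schwarz and $\psi^2\le\psi$ give $\E_\nu[\psi Y]\le\sqrt{pmV}$. By
Jensen's inequality with weights $\psi/p$,
\[
  \delta\ \ge\ \E_\mu\psi\ =\ e^{-mD}\,\E_\nu[\psi e^{-Y}]
  \ \ge\ p\,e^{-mD-\sqrt{mV/p}} .
\]
Since $p\ge b$, this proves \eqref{eq:exact}. Next, for every $r>0$,
\[
  r\log r-r+1\le\frac{(r-1)^2}{2\min(r,1)},\qquad r\log^2r\le(r-1)^2 .
\]
The first bound is Taylor's formula at $1$. The second is $|u|\le|\sinh u|$ at
$u=\tfrac12\log r$. Integrating against $\mu$ gives $D\le d^2/2$ and
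$V\le d^2$. As $2\log(1/b)\le1/b$, \eqref{eq:exact} yields
$2L\le(d\sqrt m+1/\sqrt b)^2$.
\end{proof}

A test with two small errors falls under the same lemma.

\begin{corollary}[Any third law is a pivot]\label{cor:pivot}
Let $\nu_0,\nu_1,\nu$ have the same finite support. Suppose a test on $m$
samples has $\E_{\nu_0}\psi\le\delta$ and $\E_{\nu_1}[1-\psi]\le\delta$. Then
\eqref{eq:exact} and \eqref{eq:local} hold with $b=\tfrac12$ for at least one
$\mu\in\{\nu_0,\nu_1\}$.
\end{corollary}

\begin{proof}
One of $\psi$ and $1-\psi$ has mean at least $\tfrac12$ under $\nu$. Apply
Lemma~\ref{lem:com} to that one.
\end{proof}

\subsection{The bracket: validity and leading-order sharpness}

The certification bracket of~\cite{routeguard} is
\[
  B(m,\delta):=\sigma\sqrt{\frac{2L}{m}}+\frac{2ML}{3m}.
\]

\begin{theorem}[The bracket constant]\label{thm:bracket}
Let $|Z-\E Z|\le M$ and $\Var(Z)\le\sigma^2$, with $\sigma,M>0$. For either
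choice of sign the following hold.
\begin{itemize}
  \item[\textnormal{(a)}] \textbf{Validity.} For every $m\ge1$,
  \[
    \Prob\bigl(\pm(\widehat G_m-\E Z)\ge B(m,\delta)\bigr)\le\delta .
  \]
  \item[\textnormal{(b)}] \textbf{Sharpness.} Suppose $\Var(Z)=\sigma^2$. Fix
  $c\in[0,1)$, $A\ge0$ and $L>8/(1-c)^2$. For all large $m$,
  \[
    \Prob\Bigl(\pm(\widehat G_m-\E Z)\ge
      c\,\sigma\sqrt{\tfrac{2L}{m}}+\tfrac Am\Bigr)>\delta .
  \]
\end{itemize}
\end{theorem}

\begin{proof}
Write $X:=\pm(Z-\E Z)$ and let $\bar X$ be its sample average.

(a) This is the textbook proof of Bernstein's inequality~\cite[Ch.~2]{blm}. For
$k\ge2$ we have $\E X^k\le\sigma^2M^{k-2}$ and $k!\ge2\cdot3^{k-2}$. Summing
the exponential series gives, for $0<\lambda<3/M$,
\[
  \log\E e^{\lambda X}\le\frac{\lambda^2\sigma^2}{2(1-\lambda M/3)} .
\]
By Markov's inequality, $\Prob(\bar X\ge t)\le\delta$ at
\[
  t=\frac{\sigma^2}{2(1/\lambda-M/3)}+\frac{L}{m\lambda}.
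\]
The choice $1/\lambda=M/3+\sigma\sqrt{m/(2L)}$ makes
$t=\sigma\sqrt{2L/m}+ML/(3m)\le B(m,\delta)$.

(b) Let $\mu$ be the law of $Z$, and put $x:=c\sqrt{2L}$ and
$\theta:=(x+2)/(\sigma\sqrt m)$. Once $\theta M<1$, the density $r=1+\theta X$
defines a law $\nu$ with
\begin{gather*}
  \E_\nu X=\frac{(x+2)\sigma}{\sqrt m},\qquad
  \Var_\nu X\le\sigma^2(1+\theta M),\\
  d\sqrt m\le\frac{x+2}{\sqrt{1-\theta M}} .
\end{gather*}
By Chebyshev's inequality, the event $\{\bar X\ge x\sigma/\sqrt m+A/m\}$ has
$\nu$-probability at least $\tfrac34-o(1)$, hence at least $\tfrac12$ for large
$m$. If its $\mu$-probability were at most $\delta$, then \eqref{eq:local}
would give $\sqrt{2L}\le x+2+\sqrt2+o(1)$. This fails for large $m$, because
$\sqrt{2L}-x=(1-c)\sqrt{2L}>4$.
\end{proof}

\subsection{The class constants: a full gap and a half gap}

\begin{definition}[Fixed-activity class, capped certificate]
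Fix $0<G<\pi\le1$. For $|g|\le\pi$, define $\mu_g$ on $\{-1,0,1\}$ by
\[
  \mu_g(0)=1-\pi,\qquad \mu_g(\pm1)=\tfrac12(\pi\pm g).
\]
It has mean $g$ and variance at most $\pi$. The hypotheses are
$H_0^\pi:=\{\mu_g:g\le0\}$ and $H_1^\pi:=\{\mu_g:g\ge G\}$. The \emph{capped
certificate} is the test $\one\{\widehat G_m>B(m,\delta)\}$ with
$\sigma^2=\pi$ and $M=2$.
\end{definition}

\begin{theorem}[Sharp class constants, finite-sample form]\label{thm:class}
For $(H_0^\pi,H_1^\pi)$ and all $\delta,b\in(0,1)$:
\begin{itemize}
  \item[\textnormal{(a)}] \textbf{Lower bounds.}
  \begin{align*}
    \mos&\ \ge\ \frac{\pi-G}{G^2}
          \Bigl(\sqrt{2L}-\frac1{\sqrt b}\Bigr)_+^2,\\
    \mts&\ \ge\ \frac{8(\pi-G)}{G^2}\bigl(\sqrt L-1\bigr)_+^2 .
  \end{align*}
  \item[\textnormal{(b)}] \textbf{Attainment.} The capped certificate has level
  $\delta$ at every $m$. It has power $b$ whenever
  \[
    m\ \ge\ \frac{\pi+4G/3}{G^2}\Bigl(\sqrt{2L}+\frac1{\sqrt{1-b}}\Bigr)^2 .
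  \]
  It has power $1-\delta$, with $B(m,\delta)\le G/2$, whenever
  \[
    m\ \ge\ \frac{8(\pi+2G/3)}{G^2}\,L .
  \]
\end{itemize}
Hence, as $\delta\to0$ and $G/\pi\to0$ in any manner,
\begin{equation}\label{eq:constants}
  \mos\sim\frac{2\pi L}{G^2},\qquad \mts\sim\frac{8\pi L}{G^2},
\end{equation}
and the capped certificate attains both constants.
\end{theorem}

\begin{proof}
(a) Let $g,h\in[0,G]$. The laws $\mu_g$ and $\mu_h$ agree at $0$. At each of
$\pm1$, their masses differ by $|g-h|/2$ and are at least $(\pi-G)/2$. For this
pair, therefore,
\[
  d\ \le\ |g-h|\big/\sqrt{\pi-G}.
\]
For the one-sided bound, apply \eqref{eq:local} with $\mu=\mu_0$ and
$\nu=\mu_G$. For the two-sided bound, apply Corollary~\ref{cor:pivot} to
$\mu_0,\mu_G$ with pivot $\mu_{G/2}$. Either endpoint gives
\[
  \sqrt{2L}\ \le\ \frac G2\sqrt{\frac{m}{\pi-G}}+\sqrt2 .
\]

(b) The level follows from Theorem~\ref{thm:bracket}(a). For the power, write
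$B=B(m,\delta)$, take $a\ge0$ and $u>0$, and put $w:=(\sqrt{2L}+a)/\sqrt m$. If
$w^2(\pi+4u/3)\le u^2$, the arithmetic--geometric mean inequality gives
\begin{align*}
  B+a\sqrt{\pi/m}\ &\le\ \sqrt\pi\,w+\tfrac23w^2\\
  &\le\ \frac u2+\frac{\pi w^2}{2u}+\frac23w^2\ \le\ u .
\end{align*}
Let the true mean be $g\ge G$. The first condition on $m$ is the case $u=G$,
$a=1/\sqrt{1-b}$. A refusal then forces $\widehat G_m\le g-a\sqrt{\pi/m}$,
which has probability at most $1-b$ by Chebyshev's inequality. The second
condition is the case $u=G/2$, $a=0$. A refusal then forces
$\widehat G_m\le B\le g-B$, which has probability at most $\delta$ by
Theorem~\ref{thm:bracket}(a).

Finally, divide the bounds by $\pi L/G^2$. This quantity tends to infinity, so
rounding $m$ up is harmless, and \eqref{eq:constants} follows.
\end{proof}

\begin{remark}[Larger classes]
The proof applies unchanged to any class of laws on $[-1,1]$ that contains
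$\mu_0$ and $\mu_G$ and whose members have variance at most $\pi$. The pivot
need not lie in the class. This covers the class with activity at most $\pi$
and, at $\pi=1$, all laws on $\{-1,0,1\}$.
\end{remark}

\subsection{The general form: exact exponents at a fixed gap}

Let $H_0,H_1$ be disjoint classes of laws on a finite alphabet, and let
$\nu_0\in H_0$ and $\nu_1\in H_1$ have the same support. On that support put
$\ell:=\log(\nu_1/\nu_0)$, and give $\ell$ any fixed values elsewhere. Define
\begin{gather*}
  S_m:=\sum_{i=1}^m\ell(Z_i),\qquad
  \varphi(s):=\E_{\nu_0}e^{s\ell}=\sum\nu_0^{1-s}\nu_1^{s},\\
  K:=\KL(\nu_1\|\nu_0),\qquad \Ch:=-\log\min_{0\le s\le1}\varphi(s).
\end{gather*}

\begin{definition}[Least-favourable pair]
The pair $(\nu_0,\nu_1)$ is \emph{least favourable} if, for all $m$ and $t$,
the function $\mu\mapsto\Prob_\mu(S_m\ge t)$ is maximized over $H_0$ at $\nu_0$
and minimized over $H_1$ at $\nu_1$.
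\end{definition}

\begin{theorem}[Fixed-gap exponents]\label{thm:general}
As $\delta\to0$, with implied constants depending only on $\nu_0,\nu_1,b$:
\begin{itemize}
  \item[\textnormal{(a)}] \textbf{Lower bounds.} For every such pair,
  \[
    \mos\ge\frac LK-O(\sqrt L),\qquad \mts\ge\frac L{\Ch}-O(\sqrt L).
  \]
  \item[\textnormal{(b)}] \textbf{Upper bounds.} If the pair is least
  favourable, likelihood-ratio tests give
  \[
    \mos\le\frac LK+O(\sqrt L),\qquad
    \mts\le\Bigl\lceil\frac L{\Ch}\Bigr\rceil .
  \]
  \item[\textnormal{(c)}] \textbf{Fixed activity.} The pair $(\mu_0,\mu_G)$ is
  least favourable for $(H_0^\pi,H_1^\pi)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1 (the balanced law).}
Since $\nu_0\ne\nu_1$, we have $K>0$ and
$\varphi(\tfrac12)<1=\varphi(0)=\varphi(1)$. So $\Ch>0$, and the minimum of
$\varphi$ is attained at some $s\in(0,1)$. Put
$\nu:=\nu_0^{1-s}\nu_1^s/\varphi(s)$. The equation $\varphi'(s)=0$ says that
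$\E_\nu\ell=0$. Because
\[
  \log\frac{\nu}{\nu_0}=\Ch+s\ell,\qquad
  \log\frac{\nu}{\nu_1}=\Ch-(1-s)\ell,
\]
we obtain $\KL(\nu\|\nu_0)=\KL(\nu\|\nu_1)=\Ch$.

\emph{Step 2 (lower bounds).}
For a one-sided test, apply \eqref{eq:exact} to the pair $(\nu_0,\nu_1)$. For a
two-sided test, apply Corollary~\ref{cor:pivot} with the pivot of Step~1. In
both cases
\[
  L\ \le\ mI+A\sqrt m ,
\]
with $I=K$ and $I=\Ch$ respectively, and with $A$ independent of $m$ and
$\delta$. Thus either $m\ge L/I$, or $mI\ge L-A\sqrt{L/I}$. This proves (a).

\emph{Step 3 (upper bounds).}
By least favourability it suffices to bound the errors at $\nu_0$ and $\nu_1$.
The two errors of $\one\{S_m\ge0\}$ add up to
\[
  \sum\min\bigl(\nu_0^{\otimes m},\nu_1^{\otimes m}\bigr)
  \ \le\ \varphi(s)^m\ =\ e^{-m\Ch},
\]
using $\min(x,y)\le x^{1-s}y^s$. This gives the two-sided bound. The test
$\one\{S_m\ge L\}$ has level $\delta$ by Markov's inequality, since
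$\E_{\nu_0}e^{S_m}=1$. By Chebyshev's inequality it has power $b$ once
\[
  mK-\sqrt{m\,\Var_{\nu_1}(\ell)/(1-b)}\ \ge\ L ,
\]
which holds for some $m=L/K+O(\sqrt L)$. This proves (b).

\emph{Step 4 (fixed activity).}
Here $\ell(z)=\log(1+Gz/\pi)$, so $\one\{S_m\ge t\}$ is nondecreasing in each
observation. For nondecreasing $f$, the mean $\E_{\mu_g}f$ is affine in $g$
with slope $\tfrac12(f(1)-f(-1))\ge0$. Changing the law of one observation at a
time shows that $\Prob_{\mu_g}(S_m\ge t)$ is nondecreasing in $g$, which is
(c). (Sun and Yang obtain this monotonicity by a coupling.)
\end{proof}

For the fixed-activity class, Theorem~\ref{thm:general} shows that $\mos/L$ and
$\mts/L$ converge at each fixed $G$. The joint limit \eqref{eq:constants} then
contains the iterated limits of~\cite{routeguard}:
\[
  \lim_{G\to0}\lim_{\delta\to0}\frac{G^2\mos}{L}=2\pi,\qquad
  \lim_{G\to0}\lim_{\delta\to0}\frac{G^2\mts}{L}=8\pi .
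\]

\begin{table}[!t]
\caption{\textbf{The two proofs compared.} Numbers in the first column refer
to~\cite{routeguard}.}
\label{tab:compare}\centering\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{0.24\columnwidth}p{0.37\columnwidth}p{0.27\columnwidth}@{}}
\toprule
\textbf{Claim} & \textbf{Original argument} & \textbf{Here}\\
\midrule
Sharp bracket (Thms.~4, 11) &
Central limit theorem, Mills ratio &
Thm.~\ref{thm:bracket}: \eqref{eq:local} at $(1+\theta X)\mu$\\
Constants $2\pi$, $8\pi$ (Cors.~2, 3) &
Both exponents, coupling, expansions of $\KL$ and $\Ch$, three successive
limits for attainment &
Thm.~\ref{thm:class}: \eqref{eq:local} at $\mu_G$ and $\mu_{G/2}$, one
quadratic bound\\
One-sided exponent (Thm.~10) &
Truncation, law of large numbers, divergence of $m^\star$ &
Thm.~\ref{thm:general}: \eqref{eq:exact} at $\nu_1$\\
Two-sided exponent (Thm.~9) &
Le~Cam's lemma, Legendre transform, Cram\'er's theorem, divergence of
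$m^\star$ &
Thm.~\ref{thm:general}: \eqref{eq:exact} at the balanced law\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Limitations}
(i)~\emph{Where the saving lies}: taken alone, Theorem~\ref{thm:general} is
classical, and our proof of it is comparable in length to the argument
of~\cite{sgb}. The simplification is that the same lemma also yields the
converses in Theorems~\ref{thm:bracket} and~\ref{thm:class} in a few lines
each. (ii)~\emph{Lower-order terms}: these are not optimized. At $\pi=0.12$,
$G=0.04$ and $\delta=0.05$, Theorem~\ref{thm:class} gives only
$214\le\mts\le2197$. Appendix~\ref{app:floor} raises the lower end to $375$.
(iii)~\emph{Scope}: we treat i.i.d.\ increments and a fixed router. We do not
revisit the structural screens, shift analysis, numerical illustrations or
experiments of~\cite{routeguard}.

\section{Conclusion}
The three sharp constants of routing certification share one source, the factor
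$\tfrac12$ in $\KL\le d^2/2$. Inequality~\eqref{eq:local} carries it to the
bracket, to the full gap and to the half gap, giving $1$, $2\pi$ and $8\pi$.
Retaining the divergence, as in \eqref{eq:exact}, gives the exact exponents at
a fixed gap.

\appendices

\section*{Overview of the Appendices}
\noindent The proof above uses neither appendix. They cover two companion
results of~\cite{routeguard}.
\begin{itemize}
  \item Appendix~\ref{app:floor}: the two Le~Cam bounds at fixed $\delta$.
  \item Appendix~\ref{app:design}: the design-objective theorem, with witnesses
        that require no computation.
\end{itemize}

\section{The two-point bounds at a fixed level}
\label{app:floor}

The Pinsker and Bretagnolle--Huber bounds of~\cite{routeguard} both follow from
the standard data-processing bound (see, e.g., \cite{kcg}), which is one more
use of Jensen's inequality.

\begin{proposition}[Two-point bound]
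In the setting of Theorem~\ref{thm:general}, for $\delta<\tfrac12$,
\begin{align*}
  \mts\,\KL(\nu_0\|\nu_1)&\ \ge\ (1-2\delta)\log\frac{1-\delta}{\delta}\\
  &\ \ge\ \max\Bigl\{2(1-2\delta)^2,\ \log\frac1{4\delta}\Bigr\}.
\end{align*}
\end{proposition}

\begin{proof}
Let $\psi$ have both errors at most $\delta$. Put $k:=(1-\delta)/\delta$ and
$h:=k(1-\psi)+\psi/k$. Then
\[
  \E_{\nu_0}[he^{S_m}]=\E_{\nu_1}h\le k\delta+(1-\delta)/k=1 .
\]
Jensen's inequality gives $m\,\KL(\nu_0\|\nu_1)\ge\E_{\nu_0}\log h$. Concavity
gives $\log h\ge(1-2\psi)\log k$, and the first inequality follows. With
$x=1-2\delta$ we have $\log k=\log\frac{1+x}{1-x}\ge2x$. Also, writing
$H\le\log2$ for the binary entropy of $\delta$,
\[
  (1-2\delta)\log k=L-2H-\log(1-\delta)\ge L-\log4 .\qedhere
\]
\end{proof}

For the fixed-activity pair,
$\KL(\mu_0\|\mu_G)=-\tfrac\pi2\log(1-G^2/\pi^2)$.

\section{The design objective}
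\label{app:design}

Let $C_1,\dots,C_N\in\{0,1\}$ record which advisors are correct, with
$p_1:=\E C_1=\max_j\E C_j$ and $A_\star:=\E\max_jC_j$. A router $R$ reads a
finite-valued gate $T=(T_1,\dots,T_N)$ and has gain $G(R):=\E C_{R(T)}-p_1$.
Put $\eta_j:=\E[C_j\mid T]$ and $\Phi:=\E\max_j\eta_j-p_1$. As usual, ties
count one half in the area $\AUC(T_1;C_1)$ under the ROC curve.

\begin{proposition}[Design objective]
\textnormal{(a)} For every joint law, $\max_RG(R)=\Phi$.
\textnormal{(b)} Every law of $(C_1,\dots,C_N)$ with $A_\star>p_1$ admits two
gates with $\AUC(T_1;C_1)=\tfrac12$, one with $\Phi=0$ and one with
$\Phi=A_\star-p_1$.
\end{proposition}

\begin{proof}
(a) This is the usual Bayes-rule argument, as in~\cite{routeguard,shihab}.
Conditioning on $T$ gives $\E C_{R(T)}=\E\eta_{R(T)}$, which is largest when
$R$ selects a largest $\eta_j$.

(b) The hypothesis forces $0<p_1<1$, so the AUC is defined. Take
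$T=(0,\dots,0)$ and $T=(0,C_2,\dots,C_N)$. In both cases $T_1$ is constant and
the AUC is $\tfrac12$. The first gate has $\eta_j=\E C_j$, so $\Phi=0$. With
the second, choose a correct advisor $j\ge2$ if one exists, and the primary
otherwise. This router scores $\max_jC_j$ on every example, which none can
exceed, so $\Phi=A_\star-p_1$.
\end{proof}

Two independent fair bits give the values $0$ and $\tfrac14$
of~\cite{routeguard}. The condition $A_\star>p_1$ is necessary, since
$0\le\Phi\le A_\star-p_1$ for every gate.

\end{document}
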